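# Learning Unambiguous Separable Context-Free Languages with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

This paper presents PROFILE, an algorithm that learns unambiguous context-free grammars from one positive sample and membership queries. The sample only has to contain the lexicon and, among any number of irrelevant contexts, a characteristic context for each non-terminal. For a grammar in Chomsky normal form and a sample with $d$ words and contexts, PROFILE asks at most $2d^3$ queries, which is optimal up to a constant factor. Given a length $\ell$, it returns in randomized polynomial time a context-free grammar that is correct on every string of at most $\ell$ words. The query bound does not depend on $\ell$, and once $\ell$ passes a threshold that depends only on $d$, the result is weakly equivalent to the target. Shallowness, lexical unambiguity and expression separability, all assumed in Adriaans' theorem on EMILE 3.0, are not needed. That theorem claims weak equivalence in polynomial time and permits structural ambiguity. I show that it is false on both counts, so that neither the unambiguity condition nor the length parameter can be removed from the new result.

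## 1 Introduction

A traveller who questions a native speaker soon discovers useful frames, such as 'I met … yesterday'. Two difficulties remain. Nobody tells her which frames define a grammatical category. And a rule that works for all the phrases she has tried may fail for a phrase she has never thought of. Can she work out for herself which questions are still worth asking?

Adriaans, 1999 calls a context *characteristic* for a non-terminal if it accepts just the expressions of that type. His central result, Theorem 1.4, concerns shallow, lexically unambiguous grammars in Chomsky normal form that are context and expression separable. It states that a characteristic sample of $m$ sentences of at most $n$ words, together with membership queries, yields a weakly equivalent grammar in time polynomial in $m$ and $n$.

Characteristic contexts have since been studied under the name *finite context property* (Clark, 2010; Yoshinaka, 2011), and extended to Boolean and regular combinations of contexts (Kanazawa & Yoshinaka, 2021, 2023; see Kanazawa, 2023 for a survey). These learners handle wide classes, including ambiguous grammars. They identify the target in the limit from an infinite text. Each update takes polynomial time, but no polynomial bound is given on the total number of examples or queries.

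Polynomial total bounds are known under other conditions. Angluin, 1987 uses equivalence queries and a membership oracle for each non-terminal. Shirakawa & Yokomori, 1993 use equivalence queries and require every context of a non-terminal to be characteristic. A single sample and membership queries suffice for regular languages (Angluin, 1981), parenthesis languages (Sakamoto, 1995) and simple deterministic languages (Tajima *et al.*, 2004). Substitutable languages need no queries (Clark & Eyraud, 2007). General context-free grammars are cryptographically hard to predict even with membership queries (Angluin & Kharitonov, 1995).

PROFILE works under three conditions:

- The target grammar is unambiguous. A word may still have many types.
- The sample shows every word and a characteristic context for every non-terminal. It need not use every rule, and the learner is not told which contexts are characteristic.
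- The learner may ask whether a string is a sentence. It receives no counterexamples and no brackets.

To my knowledge this is the first polynomial bound on the total cost of learning this class without equivalence queries. The table summarizes the results for binary rules. Here $d=O(mn^2)$, and the task is to be correct on all strings of at most $\ell$ words.

| Parse trees per sentence | Membership queries | Time |
|---|---|---|
| one | $\Theta(d^3)$ (Theorems 1, 8) | polynomial in $m,n,\ell$; the dependence on $\ell$ is necessary (Theorems 1, 7) |
| at most $k$, for fixed $k\ge2$ | $d^{\Theta(k)}$ (Theorems 4, 5) | not polynomial unless NP = RP (Theorem 6) |
| unrestricted | $2^{\Omega(d^{1/3})}$ (Theorem 5) | not polynomial |

The grammars in Theorems 5 and 7 meet all the conditions of Adriaans' Theorem 1.4, and each of these two theorems refutes it.

Several ingredients are borrowed. Treating an unambiguous device as a weighted one is familiar from multiplicity automata (Beimel *et al.*, 2000). Choosing a basis of strings one length at a time goes back to Raz & Shpilka, 2005. The closest method is that of Arvind, Mukhopadhyay & Srinivasan, 2008, who use such bases to reconstruct a noncommutative branching program from oracles for its gates. Randomized identity testing for noncommutative circuits is due to Bogdanov & Wee, 2005. The present problem differs in three ways: the rules are non-linear and recursive, the oracles for the non-terminals are hidden among spurious ones, and the output must be an ordinary grammar.

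## 2 The PROFILE Algorithm: A Simple Example

The algorithm treats every context in the sample as a candidate non-terminal. The *profile* of a string records, for every possible right-hand side, in how many ways the string matches it. For each length in turn the learner does the following:

1. It searches for a string whose profile is not a linear combination of the profiles already tested.
2. It tests that string in all candidate contexts.
3. It fits non-negative rule weights to the answers, and drops the contexts for which this is impossible.
4. It repeats these steps until no new profile of this length exists.

Take $L=\{a^ib^i:i\ge1\}$ and the sample $\{aabb\}$. For brevity keep just two contexts: the empty context $\sigma$, and the context $B$ that puts one $a$ in front of a string. Tests on single words show that $B$ accepts $b$. Here are four of the strings tested afterwards, with profiles written as formal sums.

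| String | Profile | Accepted by $\sigma$ | Accepted by $B$ |
|---|---|---|---|
| $ab$ | $[ab]+[aB]$ | 1 | 0 |
| $abb$ | $[\sigma b]+[\sigma B]$ | 0 | 1 |
| $aabb$ | $[aB]$ | 1 | 0 |
| $ababb$ | $[\sigma B]$ | 0 | 0 |

The second row says that the weights of $B\to\sigma b$ and $B\to\sigma B$ add up to one. Substituting the shortest expressions $ab$ and $b$ would confirm both rules. The search for a new profile produces $ababb$, which shows that the second rule has weight zero. The string $aabbb$ has the same profile as $abb$ and is never tested. The rules that end with positive weight form the grammar

$$\sigma\to aB,\qquad B\to\sigma b\mid b.$$

### 2.1 The learning criterion

A grammar $G'$ is *correct up to length $\ell$* for $G$ if $L(G')$ and $L(G)$ contain the same strings of at most $\ell$ words. Marin & Istrate, 2014 use a similar criterion for structural data. Such a grammar has error zero under every distribution on strings of at most $\ell$ words. The grammars are *weakly equivalent* if $L(G')=L(G)$. Queries are strings written out in full.

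## 3 Complexity bounds

I use three standard results.

- **Identity testing** (Schwartz, 1980; Zippel, 1979). A non-zero rational polynomial of degree at most $t$ is non-zero with probability at least $1/2$ at a point whose coordinates are independent and uniform in $\{1,\dots,2t\}$.
- **Linear programming** (Khachiyan, 1979). In time polynomial in the bit length of a rational linear system, one can find a non-negative rational solution or establish that none exists.
- **Hilbert's basis theorem.** The ideal generated by any set of rational polynomials in finitely many variables is generated by a finite subset of that set.

For sampling, let $K$ be prefix Kolmogorov complexity and $\mathbf m$ the universal distribution. Then $\sum_x2^{-K(x)}\le1$, and $\mathbf m(x)\ge\gamma2^{-K(x)}$ for a constant $\gamma>0$ (Li & Vitányi, 1997). The next lemma is their sampling argument, which Adriaans also uses.

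**Lemma 1.** *With probability at least $1-\delta$, a sample of $\lceil\gamma^{-1}g^\kappa\ln(g^\kappa/\delta)\rceil$ draws from $\mathbf m$ contains every $x$ with $K(x)\le\kappa\log g$.*

*Proof.* There are at most $g^\kappa$ such strings. Each has probability at least $\gamma g^{-\kappa}$, and so is missed with probability at most $\delta g^{-\kappa}$. □

## 4 A learning algorithm for separable grammars

### 4.1 Grammars and ambiguity

Let $G=\langle N,\Sigma,P,\sigma\rangle$. The elements of $\Sigma$ are called *words*. The grammar has *width* $r\ge2$ if each rule is either $A\to a$ with $a\in\Sigma$, or $A\to X_1\cdots X_j$ with $2\le j\le r$ and all $X_i\in N\cup\Sigma$. Chomsky normal form has width 2. Throughout, $r$ is fixed, and every symbol of the target occurs in the derivation of some sentence.

Write $L(X)$ for the set of terminal strings derived from $X$, and $L=L(\sigma)$. Factorizations always have non-empty factors.

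For $|x|\ge2$, let $\nu_A(x)$ count the pairs consisting of a rule $A\to X_1\cdots X_j$ and a factorization $x=x_1\cdots x_j$ with all $x_i\in L(X_i)$. Thus $x\in L(A)$ if and only if $\nu_A(x)\ge1$. If every sentence has at most $k$ parse trees, then $\nu_A(x)\le k$ for all $A$ and $x$. The grammar is *unambiguous* if every sentence has one parse tree.

### 4.2 Separating samples

A context is a pair $c=(u,v)$ of possibly empty strings. For non-empty $x$, put $f_c(x)=1$ if $uxv\in L$, and $f_c(x)=0$ otherwise. One membership query evaluates $f_c(x)$.

**Definition 1.** A context $c$ is *characteristic* for $A$ if $f_c$ is the indicator function of $L(A)$. A grammar is *context separable* if every non-terminal has a characteristic context.

The empty context $c_0=(\varepsilon,\varepsilon)$ is always characteristic for $\sigma$.

**Definition 2.** For a finite sample $S\subseteq L$, let $F$ be the set of contexts $(u,v)$ such that $uxv\in S$ for some non-empty $x$. The sample is *separating* if every word occurs in it and $F$ contains a characteristic context for every non-terminal.

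Adriaans' correctness proof also uses the presence of these contexts in the sample. Adding sentences to a separating sample keeps it separating.

Put $d=|F|+|\Sigma|$. For $m$ sentences of at most $n$ words we have $2\le d\le mn(n+3)/2$. The main result is the following.

**Theorem 1.** *Let $G$ be an unambiguous grammar of width $r$. Given a separating sample of $m$ sentences of at most $n$ words, a length $\ell$, a number $\delta\in(0,1)$ and membership queries, PROFILE*

1. *asks at most $2d^{r+1}$ queries;*
2. *runs in time polynomial in $m$, $n$, $\ell$ and $\log(1/\delta)$;*
3. *with probability at least $1-\delta$ returns a context-free grammar $G'$ of width $r$ that is correct up to length $\ell$.*

*There is a function $\Lambda_r$, independent of $G$, such that for $\ell\ge\Lambda_r(d)$ the grammar $G'$ is weakly equivalent to $G$ with probability at least $1-\delta$.*

Purely lexical types need no characteristic context. Such a type can be eliminated by substituting its words into the right-hand sides, which preserves width and unambiguity.

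### 4.3 Semantics for weighted rules

For $E\subseteq F$, let $R(E)=\bigcup_{j=2}^r(E\cup\Sigma)^j$ be the set of candidate right-hand sides. Put $M=|R(F)|=d^2+\dots+d^r$.

A *weighting* $\theta$ on $E$ assigns a vector $\theta_c\in\mathbb Q^{R(E)}$ to each $c\in E$. It determines values $h^\theta_X(x)$ for $X\in E\cup\Sigma$, and profiles $q^\theta(x)\in\mathbb Q^{R(E)}$, by induction on $|x|$. For a word $a$, let $h^\theta_a$ be the indicator function of $\{a\}$, and let $h_c^\theta(a)=f_c(a)$. For $|x|\ge2$ put

$$q^\theta(x)_{X_1\cdots X_j}=\sum_{x=x_1\cdots x_j}\ \prod_{i=1}^jh^\theta_{X_i}(x_i),\qquad h_c^\theta(x)=\theta_c\cdot q^\theta(x).\tag{1}$$

The profile of $x$ depends only on values at shorter strings.

Let $G_\theta$ have non-terminals $E$ and start symbol $c_0$. It has the rule $c\to a$ whenever $f_c(a)=1$, and the rule $c\to\alpha$ whenever $\theta_c(\alpha)>0$. If $\theta\ge0$, nothing cancels in (1), so induction on $|x|$ gives

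$$c\text{ derives }x\text{ in }G_\theta\iff h^\theta_c(x)>0.\tag{2}$$

Once the values $f_c(a)$ are known, new profiles can be found without asking the teacher.

**Lemma 2.** *There is a randomized routine* Find *that takes a weighting $\theta$, vectors spanning a subspace $V\subseteq\mathbb Q^{R(E)}$, a length $t\ge2$ and an error bound $\eta$. It returns either "none" or a string $x\in\Sigma^t$ with $q^\theta(x)\notin V$. If such a string exists, it returns one with probability at least $1-\eta$. Its time is polynomial in $d$, $t$, $\log(1/\eta)$ and the bit length of its input.*

*Proof.* Compute a basis of $V^\perp$. For each basis vector $\zeta$, consider the polynomial

$$\Phi_\zeta(y)=\sum_{a_1\cdots a_t\in\Sigma^t}\bigl(\zeta\cdot q^\theta(a_1\cdots a_t)\bigr)\,y_{1,a_1}\cdots y_{t,a_t}$$

in commuting variables $y_{i,a}$. Different strings give different monomials. We therefore seek a monomial with non-zero coefficient in some $\Phi_\zeta$.

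The polynomial can be evaluated with a chart. Start from $H_X[i,i+1]=\sum_ah^\theta_X(a)\,y_{i+1,a}$. For spans with $i'-i\ge2$, put $H_a[i,i']=0$ for words $a$, and

$$Q[i,i']_{X_1\cdots X_j}=\sum_{i=i_0<\dots<i_j=i'}\ \prod_{s=1}^jH_{X_s}[i_{s-1},i_s],\qquad H_c[i,i']=\theta_c\cdot Q[i,i'].$$

By (1) and distributivity, $\Phi_\zeta(y)=\zeta\cdot Q[0,t]$. For fixed $r$ this takes polynomially many arithmetic operations.

The numbers also stay short. A chart entry is a sum over at most $(2d)^{O(t)}$ labelled trees. Each tree contributes zero or a product of fewer than $t$ weights and at most $t$ values $y_{i,a}$. Let $D$ be the product of the denominators in $\theta$, and let the $y_{i,a}$ be integers between $0$ and $2t$. Then $D^t$ times any entry is an integer of polynomial bit length.

Test each $\Phi_\zeta$ at random points, and select one that is found to be non-zero. Now fix the words of $x$ from left to right. At position $i$, try each word $a$ by setting $y_{i,a}=1$ and $y_{i,b}=0$ for $b\ne a$. Keep a choice for which the remaining polynomial is found to be non-zero. If any selection fails, return "none".

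There are at most $M+t|\Sigma|$ tests. Repeating each of them $\lceil\log_2((M+t|\Sigma|)/\eta)\rceil$ times bounds the total error by $\eta$. The last test evaluates $\zeta\cdot q^\theta(x)$ itself, so a returned string always has the required property. □

### 4.4 The PROFILE algorithm

The algorithm keeps a set $E$ of active contexts, a weighting $\theta$, a set $W$ of tested strings, and a stored vector $p(w)$ for each $w\in W$. Whenever $E$ shrinks, all stored vectors are restricted to the coordinates in $R(E)$. Their span is denoted by $V$. Find is called with the current $\theta$ and $V$, and with $\eta=\delta/(M+\ell)$.

The *system of $c$* has the unknown $\xi\in\mathbb Q^{R(E)}$ and reads

$$\xi\ge0,\qquad\xi\cdot p(w)=f_c(w)\quad\text{for all }w\in W.\tag{3}$$

```
Routine: Learn
Input:   lexicon Σ, contexts F, length ℓ, error bound δ
Output:  a context-free grammar
:begin
  ask f_c(a) for all c in F and a in Σ
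  E := F;  W := ∅;  θ := 0
  for t = 2 to ℓ do
    while Find(t) returns a string x do Update(x) od
  od
  return G_θ   (any grammar, if c_0 has been deleted)
:end
```

```
Routine: Update
Input:   a string x whose profile lies outside V
Output:  new values of E, W and θ
:begin
  1. add x to W;  p(x) := q^θ(x);  ask f_c(x) for all c in E
  2. delete from E every c for which h^θ_c(z) is neither 0 nor 1
     for some non-empty proper substring z of x
  3. while the system of some c in E has no solution do
       delete that c from E
     od
  4. for all c in E, let θ_c be a solution of the system of c
:end
```

Steps 1 and 2 use the old weighting. A spurious context may stay active while $h^\theta_c$ and $f_c$ disagree on untested strings. The correctness proof shows that this does no harm. Theorem 1 is the combination of the next two theorems.

**Theorem 2.** *For every outcome of its random choices, PROFILE makes at most $M$ updates, asks at most $2d^{r+1}$ queries and runs in polynomial time.*

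*Proof.* Consider the non-negative integer $|R(E)|-\dim V$, which is initially $M$. Step 1 lowers it by one. Removing $s$ coordinates lowers $\dim V$ by at most $s$, so deletions cannot raise it. Hence there are at most $M$ updates and at most $M+\ell$ calls of Find. The number of queries is at most

$$|F|(|\Sigma|+M)\le d(d+d^2+\dots+d^r)\le2d^{r+1}.$$

After step 2, each remaining coordinate of $p(x)$ is a sum of at most $\ell^{r-1}$ products of zeros and ones. Every system (3) therefore has at most $M$ equations in at most $M$ unknowns, with integer coefficients between $0$ and $\ell^{r-1}$. Linear programming solves it in polynomial time, and the bit length of the solution has a polynomial bound that does not depend on earlier weightings. Step 3 solves $O(d^2)$ such systems.

Lemma 2 now bounds the time of Find. Its chart, evaluated at the zero-one point that encodes $x$, gives the values needed in steps 1 and 2. □

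**Theorem 3.** *With probability at least $1-\delta$, the output is correct up to length $\ell$. There is a function $\Lambda_r$ such that, on the same event, the output is weakly equivalent to $G$ whenever $\ell\ge\Lambda_r(d)$.*

*Proof.* With probability at least $1-\delta$, no call of Find wrongly returns "none". Assume this.

For each $A\in N$ choose a characteristic context $c_A\in F$, with $c_\sigma=c_0$. Let $F_0$ be the set of chosen contexts. Let $\theta^*_A(\beta)$ count the non-lexical rules $A\to\alpha$ for which replacing each non-terminal $B$ in $\alpha$ by $c_B$ gives $\beta$. The vector $\theta_A^*$ is non-negative and supported on $R(F_0)$.

Suppose that $F_0\subseteq E$, that $|z|\ge2$, and that $h_c^\theta=f_c$ on all strings shorter than $z$ for every $c\in F_0$. Then

$$\theta_A^*\cdot q^\theta(z)=\nu_A(z)=f_{c_A}(z).\tag{4}$$

The first equality follows from (1), and the second from unambiguity.

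We show that the following statements hold whenever Find$(t)$ is called.

- **(a)** $\theta\ge0$. Every $w\in W$ satisfies $2\le|w|\le t$ and $p(w)=q^\theta(w)$, and $\theta_c\cdot p(w)=f_c(w)$ for all $c\in E$.
- **(b)** $q^\theta(z)\in V$ whenever $2\le|z|<t$.
- **(c)** $F_0\subseteq E$, and $h_c^\theta(z)=f_c(z)$ whenever $c\in F_0$ and $|z|<t$.

They hold at the first call. Note that (c) makes (4) available for all $z$ with $2\le|z|\le t$.

*An update deletes no context of $F_0$.* By (c), these contexts have values $0$ or $1$ on all proper substrings of $x$, so they survive step 2. By (a) and (4), the vector $\theta_A^*$ solves the system of $c_A$, including the new equation, as long as $F_0\subseteq E$. So no member of $F_0$ can be the first of them to be deleted in step 3.

*An update changes no surviving value below length $t$.* Let $E,\theta,V$ refer to the state before the update, and $E',\theta'$ to the state after it. For $c\in E'$, extend $\theta'_c$ by zeros to $R(E)$. Both $\theta'_c$ and $\theta_c$ satisfy all the old equations. Hence $\theta_c'-\theta_c$ is orthogonal to $V$.

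We claim that $h^{\theta'}_c(z)=h^\theta_c(z)$ for $c\in E'$ and $|z|<t$. For single words this is the definition. If it holds for strings shorter than $z$, then $q^{\theta'}(z)$ is the restriction of $q^\theta(z)$ to $R(E')$. Using (b),

$$h_c^{\theta'}(z)=\theta'_c\cdot q^\theta(z)=\theta_c\cdot q^\theta(z)=h_c^\theta(z).$$

This proves the claim, and with it (c) for the new state. It also follows that $q^{\theta'}(z)$ is the restriction of $q^\theta(z)$ whenever $2\le|z|\le t$. The stored vectors have been restricted in the same way, so (b) is preserved. Together with step 4 this also gives (a).

*Passing to the next length.* When Find$(t)$ returns "none", all profiles of length $t$ lie in $V$. This is (b) for $t+1$. By (a) and (4), the vector $\theta_{c_A}-\theta_A^*$ is orthogonal to every stored vector, and therefore to $V$. For $|z|=t$ we obtain

$$h^\theta_{c_A}(z)=\theta_{c_A}\cdot q^\theta(z)=\theta_A^*\cdot q^\theta(z)=f_{c_A}(z).$$

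This is (c) for $t+1$, and (a) is unaffected.

At the end, $h^\theta_{c_0}$ equals the indicator function of $L$ on all strings of at most $\ell$ words. By (2), $G_\theta$ is correct up to length $\ell$.

*Weak equivalence.* We use a standard compactness argument (compare Albert & Lawrence, 1985). Take two weighted grammars of width $r$, each with $d$ non-terminals, over the same $d$ words. Regard all their rule weights, lexical ones included, as indeterminates. The difference between the values that their start symbols give to a string $x$ is a polynomial $\Delta_x$.

By Hilbert's basis theorem there is a length $\Lambda_r(d)$ such that the $\Delta_x$ with $|x|\le\Lambda_r(d)$ generate an ideal containing every $\Delta_x$. So two such weighted grammars that agree up to this length agree everywhere. Smaller grammars are covered by setting weights to zero.

Define a weighting $\theta^\circ$ on $F_0$ by $\theta^\circ_c=\theta_A^*$, where $A$ is any one non-terminal with $c_A=c$. By (4) and induction, $h_c^{\theta^\circ}=f_c$ on all strings. If $\ell\ge\Lambda_r(d)$, comparing $\theta$ with $\theta^\circ$ shows that $h_{c_0}^\theta=f_{c_0}$ everywhere. Now (2) gives $L(G_\theta)=L$. □

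The learner can also be run without a length bound.

**Corollary 1.** *From one separating sample of an unambiguous grammar, a learner can converge to a weakly equivalent grammar with probability at least $1-\delta$. Over its entire run it asks at most $2d^{r+1}$ queries and changes its hypothesis at most $M$ times.*

*Proof.* Let $t$ increase for ever, and give the $i$th call of Find the error bound $\delta2^{-i}$. The counts in Theorem 2 are unchanged. If no call errs, the grammar held after the last update is correct up to every length. □

### 4.5 Shallowness supplies the sample

**Corollary 2.** *Fix $\kappa$. Suppose that an unambiguous grammar of width $r$ has a separating sample whose sentences have at most $n$ words and complexity at most $\kappa\log g$. Given $g,n,\ell,\delta$, draws from $\mathbf m$ and membership queries, one can find a grammar that is correct up to length $\ell$ with probability at least $1-\delta$, in time polynomial in $g,n,\ell$ and $\log(1/\delta)$.*

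*Proof.* Apply Lemma 1 with error $\delta/2$. Discard the draws that are longer than $n$ words or are not sentences. Apply Theorem 1 to the rest with error $\delta/2$. □

If the lexicon is fixed and the characteristic contexts have $O(\log g)$ words, no sample is needed. There are only polynomially many contexts of that length, and all of them can be put into $F$.

### 4.6 A single context per type is not essential

**Corollary 3.** *Fix $j$. In Theorem 1, suppose only that the sample contains every word and that the indicator function of each $L(A)$ is a Boolean combination of at most $j$ functions $f_c$ with $c\in F$. The conclusions remain true with $d^{O(jr)}$ queries and a threshold that depends on $r$, $j$ and $d$.*

*Proof.* Replace $F$ by the set of all such combinations, of which there are at most $2^{2^j}d^j$. The proofs use only three facts about the candidates: they are zero-one functions that can be evaluated by queries, they include the indicator function of each $L(A)$, and the one for $\sigma$ is known. Each evaluation now costs at most $j$ queries. □

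This covers unambiguous grammars whose types are described exactly by boundedly many positive and negative contexts, the kind of description introduced by Kanazawa & Yoshinaka, 2021.

### 4.7 Bounded ambiguity needs only polynomially many queries

**Theorem 4.** *Suppose that $G$ has width $r$ and that $\nu_A(x)\le k$ for all $A$ and $x$. Given $k$, $\ell$ and a separating sample, a deterministic algorithm finds a grammar that is correct up to length $\ell$ with at most $d(2d^r)^k$ queries. The output is weakly equivalent to $G$ once $\ell$ exceeds a threshold that depends only on $r$ and $d$.*

The hypothesis allows exponentially many parse trees per sentence. No polynomial time bound is claimed.

*Proof.* Ask all values $f_c(a)$. We define values $h_c(x)$ for all $c\in F$, in order of increasing length up to $\ell$. Values on single words, and the functions $h_a$, are as in Section 4.3. For a longer string $x$, compute $q(x)$ by the first formula in (1). Let $\varphi(x)$ be the vector of all monomials of degrees $1,\dots,k$ in the entries of $q(x)$.

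If $\varphi(x)=\sum_{w\in W}\mu_w\varphi(w)$ for the set $W$ of strings already tested, put $h_c(x)=\sum_w\mu_wf_c(w)$. Otherwise add $x$ to $W$, ask all $f_c(x)$, and put $h_c(x)=f_c(x)$. The vectors $\varphi(w)$ are independent, so $|W|\le(M+1)^k$. The number of queries is at most $d(d+M+1)^k\le d(2d^r)^k$.

The polynomial $\pi(s)=1-\prod_{i=1}^k(1-s/i)$ vanishes at $0$ and equals $1$ at $1,\dots,k$. Choose $c_A$ and $\theta^*_A$ as before. Suppose that $h_{c_B}=f_{c_B}$ for all $B$ on strings shorter than $x$. The first equality of (4) does not use unambiguity, so

$$f_{c_A}(z)=\pi(\nu_A(z))=\pi(\theta_A^*\cdot q(z))\qquad\text{for }2\le|z|\le|x|.$$

The right side is one fixed linear function of $\varphi(z)$. Hence $h_{c_A}(x)=f_{c_A}(x)$ in both cases of the definition. By induction this holds up to length $\ell$.

Put $T_X=\{x:|x|\le\ell,\ h_X(x)=1\}$. The output has start symbol $c_0$. It contains $c\to a$ if $a\in T_c$. It contains $c\to X_1\cdots X_j$, for $2\le j\le r$, if every string of at most $\ell$ words in $T_{X_1}\cdots T_{X_j}$ lies in $T_c$.

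The image of each rule of $G$ under $A\mapsto c_A$ is included, so the output generates all of $L$. Conversely, by induction on derivations, every string of at most $\ell$ words derived from $c$ lies in $T_c$, and $T_{c_0}\subseteq L$.

Finally, the image of $G$ generates $L$, since only non-terminals with equal languages are merged. Both it and the output have at most $d$ symbols. Up to renaming there are finitely many pairs of such grammars, so one length bound separates all inequivalent pairs. □

### 4.8 The unambiguity constraint is essential

Say that a grammar *meets the EMILE conditions at length $n$* if:

- it is in Chomsky normal form, and each word has exactly one lexical rule;
- its non-terminals generate pairwise disjoint languages;
- its sentences of at most $n$ words use every rule and form a separating sample.

Such a grammar is lexically unambiguous and context separable. It is also expression separable, since no expression of one type fits a characteristic context of another. The sample contains a shortest sentence for every rule, as Adriaans' Definition 1.12 requires. For constant $n$ the grammar is shallow, because the sample sentences have bounded length and complexity $O(\log|G|)$.

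Adriaans' Definition 1.7 also lists polynomial-time reconstruction among the requirements for shallowness. Under that reading his Theorem 1.4 would assume its own conclusion. I use the condition on sentence length or complexity, which is the form he gives directly afterwards.

The lower bounds share one construction. For a fixed string $w$, let $\langle w\rangle$ be a non-terminal generating only $w$, by the rules $\langle a\rangle\to a$ and $\langle aw\rangle\to\langle a\rangle\langle w\rangle$. Let $H$ be a set of rules in which every non-terminal generates some string. The *marked grammar* $H^\sharp$ adds a start symbol $\sigma$ and, for each non-terminal $A$ of $H$, new words $\sharp_A,\flat_A$ with the rules

$$\sigma\to\langle\sharp_A\rangle A,\qquad\sigma\to\langle\flat_A\rangle\langle\sharp_A\rangle.$$

**Lemma 3.** *A sample for $H^\sharp$ is separating if it contains every word and, for each $A$, the sentence $\flat_A\sharp_A$ and some sentence $\sharp_Ax$. The sentence $\sharp_Ax$ has as many parse trees as $x$ has from $A$.*

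*Suppose also that $H$ satisfies the first two EMILE conditions and that every $L(A)$ contains a string of at most $\mu$ words. Then $H^\sharp$ meets the EMILE conditions at length $2\mu+1$.*

*Proof.* The language is $\bigcup_A(\sharp_AL(A)\cup\{\flat_A\sharp_A\})$. The contexts $(\sharp_A,\varepsilon)$, $(\flat_A,\varepsilon)$ and $(\varepsilon,\sharp_A)$ are therefore characteristic for $A$, $\langle\sharp_A\rangle$ and $\langle\flat_A\rangle$ respectively. The first word of a sentence determines the rule used at its root.

The new rules preserve the first two conditions. A rule $A\to BC$ is used in a sentence $\sharp_Axy$ with $|x|,|y|\le\mu$. Every other rule is used in a sentence of at most $\mu+1$ words. □

**Theorem 5.** *For $k\ge3$ and $s\ge2$ there are $s^k$ grammars with $O(k^2s^2)$ rules each that meet the EMILE conditions at length 5. They have at most $k+1$ parse trees per sentence, and they share the same $O(k^3s^3)$ sentences of at most 5 words. A learner that receives these sentences and, for each of the grammars, is correct up to length $k+3$ with probability at least $2/3$ needs at least $\frac23s^k-1$ queries in the worst case.*

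*Proof.* Take a word $\vdash$ of rank $0$, a word $\dashv$ of rank $k+1$, and $s$ words of each rank $1,\dots,k$. Call a string *increasing* if its ranks strictly increase. Put $\mathit{Pre}_\vdash=\langle\vdash\rangle$ and $\mathit{Suf}_{k+1}=\langle\dashv\rangle$, and take the rules

$$\mathit{Pre}_b\to\mathit{Pre}_a\langle b\rangle\quad(\operatorname{rank}a<\operatorname{rank}b\le k),$$

$$\mathit{Suf}_i\to\langle a\rangle\mathit{Suf}_j\quad(1\le i=\operatorname{rank}a<j\le k+1).$$

Then $\mathit{Pre}_a$ generates the increasing strings from $\vdash$ to $a$, and $\mathit{Suf}_j$ generates those from a word of rank $j$ to $\dashv$. Both do so unambiguously.

Choose a string $p=p_1\cdots p_k$ with $p_i$ of rank $i$, and put $p_0={\vdash}$. Form $H_p$ by adding all rules

$$Z\to\mathit{Pre}_a\,\mathit{Suf}_j\qquad(\operatorname{rank}a<j),$$

except those with $(a,j)=(p_i,i+1)$ for $0\le i\le k$.

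An increasing string from $\vdash$ to $\dashv$ has one parse from $Z$ for each cut that is not excluded, and it has at most $k+1$ cuts. Suppose all its cuts are excluded. The first cut forces the second word to have rank 1. The next cut forces that word to be $p_1$ and its successor to have rank 2, and so on. Thus $L(Z)$ consists of all increasing strings from $\vdash$ to $\dashv$ except ${\vdash}p{\dashv}$.

The non-terminal languages are disjoint, as their first and last words show. Each contains a string of at most two words, so Lemma 3 applies with $\mu=2$. Moreover

$$L(H_p^\sharp)=L_*\setminus\{\sharp_Z{\vdash}p{\dashv}\}$$

for a language $L_*$ that does not depend on $p$. The missing sentence has $k+3>5$ words, so the samples coincide. In a sample sentence $\sharp_Ax$, the string $x$ determines $A$ and has at most three words other than $\vdash$ and $\dashv$. This gives the sample size.

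Fix the random choices of a learner that asks at most $Q$ queries, and answer its first $Q$ queries according to $L_*$. For all but at most $Q$ choices of $p$, this is also its run on $H_p^\sharp$. The output of that run is correct for at most one $p$. The average success probability is therefore at most $(Q+1)/s^k$. □

For $s=2$ we have $n=5$, and $2^{\Omega(m^{1/3})}$ queries are needed. This contradicts Adriaans' Theorem 1.4. The gap in its proof is the assumption that a rule which passes the routine Testvalid is valid. The rule $Z\to\mathit{Pre}_{p_i}\mathit{Suf}_{i+1}$ is invalid, yet it passes for every choice of expressions but one.

For fixed $k$ and growing $s$, the lower bound is $\Omega(d^{k/3})$. So the exponent in Theorem 4 has the right order.

Polynomial time is lost already at two parse trees.

**Theorem 6.** *If items 2 and 3 of Theorem 1 can be achieved for all grammars of width 2 with at most two parse trees per sentence, then* NP = RP.

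*Proof.* Take a formula in conjunctive normal form with $s\ge2$ clauses and $e$ variables. Let $U$ be the set of strings $x_1\cdots x_{2s}$ made of blocks $x_i\in\{0,1\}^e$. Define two subsets:

- $B_1$: for some $i\le s$, either $x_{2i}$ is not the reversal of $x_{2i-1}$, or $x_{2i-1}$ falsifies clause $i$.
- $B_2$: for some $i<s$, the block $x_{2i+1}$ is not the reversal of $x_{2i}$.

Then $B_1\cup B_2\ne U$ if and only if the formula is satisfiable.

All three sets have unambiguous grammars of polynomial size. A pair of blocks can be generated from the outside inwards. The non-terminals record the depth, whether a mismatch has occurred, and whether the clause has been satisfied. This gives unambiguous grammars for the passing pairs and for the failing pairs. A string of $B_1$ or $B_2$ is then generated according to its first failing pair. Convert the three grammars to Chomsky normal form with disjoint sets of useful non-terminals, and name their start symbols $B_1,B_2,U$.

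Let $H_1$ and $H_2$ both contain all three grammars. Add $Z\to0B_1\mid0B_2$ to $H_1$, and $Z\to0U$ to $H_2$. By Lemma 3 the marked grammars have at most two parse trees per sentence, and a common separating sample can be computed in polynomial time.

Run the learner on $H_2^\sharp$ with $\ell=2se+2$ and $\delta=1/4$. Accept if it asks a query on which the two languages differ. This never happens for an unsatisfiable formula. For a satisfiable formula, a run without such a query is also a run on $H_1^\sharp$, and its output is wrong for at least one target. Such runs have probability at most $2\delta=1/2$. So satisfiability is in RP. □

### 4.9 The length parameter is essential

**Theorem 7.** *For every $t\ge2$ there are two unambiguous grammars with $O(t)$ rules that meet the EMILE conditions at length 35 and share the same $O(t)$ sentences of at most 35 words. Their languages differ in exactly one sentence, which has $11\cdot2^t-4$ words.*

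*Proof.* Use three *leaf words* $\mathtt0,\mathtt1,\mathtt2$. For each level $0\le i\le t$, take a block $\lambda_i=b_{i,0}b_{i,1}b_{i,2}b_{i,3}b_{i,4}$ of five new words. We define a string $x_i$ and sets $C_i,D_i$, and write $\hat C_i=C_i\cup\{x_i\}$ and $\hat D_i=D_i\cup\{x_i\}$.

Start with $C_0=\{\lambda_0\mathtt0\}$, $D_0=\{\lambda_0\mathtt1\}$ and $x_0=\lambda_0\mathtt2$. For $i\ge1$, with unindexed symbols referring to level $i-1$, put $x_i=\lambda_ixx$ and

$$C_i=\lambda_i(\{\mathtt0\}\cup\hat DC\cup C\hat C),\qquad D_i=\lambda_i(\{\mathtt1\}\cup\hat CD\cup D\hat D).\tag{5}$$

By induction, $C_i$, $D_i$ and $\{x_i\}$ are disjoint and their union is prefix-free. Indeed, this property at level $i-1$ makes the nine products of $C,D,\{x\}$ disjoint and uniquely factorizable, with a prefix-free union. The set $C_i$ uses $DC,xC,CC,Cx$. The set $D_i$ uses $CD,xD,DD,Dx$. The string $x_i$ uses $xx$. No string in these products begins with a leaf word, so the property passes to level $i$.

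Regrouping the products gives

$$\hat C_i=\lambda_i(\{\mathtt0\}\cup\hat C\hat C\cup DC),\qquad\hat D_i=\lambda_i(\{\mathtt1\}\cup\hat D\hat D\cup CD).\tag{6}$$

All unions in (5) and (6) are disjoint and all products factor uniquely. These equations therefore form an unambiguous grammar.

It remains to reach Chomsky normal form with disjoint non-terminal languages. Number $C_i,\hat C_i,D_i,\hat D_i$ by $j=1,2,3,4$. Split $\lambda_i=u_{i,j}v_{i,j}$ with $|u_{i,j}|=j$. The non-terminal $A_{i,j}$ will generate the $j$th set with the prefix $u_{i,j}$ removed.

For each leaf word $a$ such that $\lambda_ia$ lies in that set, take the rule $A_{i,j}\to\langle v_{i,j}\rangle\langle a\rangle$. For each product in its equation, with factors numbered $j'$ and $j''$, take

$$\begin{aligned}A_{i,j}&\to Y_{i,j,j''}\,A_{i-1,j''},\\ Y_{i,j,j''}&\to\langle v_{i,j}u_{i-1,j'}\rangle\,X_{i,j',j''},\\ X_{i,j',j''}&\to A_{i-1,j'}\,\langle u_{i-1,j''}\rangle.\end{aligned}$$

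The two products in each equation have different second factors. So each $Y$ has one rule, as does each $X$, and the grammar remains unambiguous. For $j=1,2$, let $H_j$ consist of these rules, the rules for both $\langle u_{t,1}\rangle$ and $\langle u_{t,2}\rangle$, and the rule $Z\to\langle u_{t,j}\rangle A_{t,j}$.

The non-terminals $\langle w\rangle$ generate distinct singletons, each a single leaf word or a string without leaf words. Every other non-terminal generates only strings that contain both kinds of words, and it is identified by their ends:

| Non-terminal | First word | Last word |
|---|---|---|
| $Z$ | $b_{t,0}$ | a leaf word |
| $A_{i,j}$ | $b_{i,j}$ | a leaf word |
| $X_{i,j',j''}$ | $b_{i-1,j'}$ | $b_{i-1,j''-1}$ |
| $Y_{i,j,j''}$ | $b_{i,j}$ | $b_{i-1,j''-1}$ |

The languages are thus disjoint. The shortest strings of $A$, $Z$, $\langle w\rangle$, $X$ and $Y$ have at most $5,7,8,9$ and $17$ words respectively, so Lemma 3 applies with $\mu=17$. Each of the $O(t)$ non-terminals of $H_j$ has at most three rules, and hence generates boundedly many strings of at most 34 words.

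Finally, $L(Z)=C_t$ in $H_1$ and $L(Z)=\hat C_t$ in $H_2$. The marked languages differ only in $\sharp_Zx_t$. From $|x_0|=6$ and $|x_i|=5+2|x_{i-1}|$, this sentence has $11\cdot2^t-4>35$ words. □

A learner that finds a weakly equivalent grammar for both targets with probability at least $2/3$ must query this sentence with probability at least $1/3$. It therefore needs time $2^{\Omega(m)}$, although $n=35$. So Adriaans' Theorem 1.4 fails even for unambiguous grammars. The same pair shows that correctness up to length $\ell$ can require time $\Omega(\ell)$ on a sample of only $O(\log\ell)$ short sentences.

### 4.10 The number of queries is optimal

**Theorem 8.** *Under the hypotheses of Theorem 1, every learner with success probability at least $2/3$ needs $\Omega(d^{r+1})$ queries in the worst case, even for $n=2$ and $\ell=r+1$.*

*Proof.* Take words $a_1,\dots,a_s$ and non-terminals $A_1,\dots,A_s$ with rules $A_i\to a_i$. Add any subset of the $s^{r+1}$ rules $A_i\to w$ with $w\in\{a_1,\dots,a_s\}^r$, and mark the result. All these grammars are unambiguous. They share the separating sample $\{\sharp_{A_i}a_i,\ \flat_{A_i}\sharp_{A_i}:i\le s\}$, for which $d=\Theta(s)$.

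The $2^{s^{r+1}}$ languages differ pairwise on strings of $r+1$ words. With its random choices fixed, a learner that asks at most $Q$ queries has at most $2^Q$ outputs. Hence $2^Q\ge\frac23\cdot2^{s^{r+1}}$. □

### 4.11 Limits of the approach

- The proof gives no way to compute $\Lambda_r$. A computable bound would decide the equivalence of unambiguous grammars, which to my knowledge is open. By Theorem 7 the threshold grows at least exponentially.
- The output need not be unambiguous or reproduce the target's parse trees. Its size is bounded in terms of the sample.
- The running time is a polynomial of high degree. Only the number of queries has been shown to be optimal.

## 5 Conclusion

For unambiguous grammars, characteristic contexts and membership queries are enough for efficient learning. The learner can construct every test string it needs, and $O(d^3)$ answers determine a binary grammar's language. Lexical ambiguity does no harm, expression separability is unnecessary, and shallowness serves only to obtain the sample. The cost is governed by structural ambiguity and by the length up to which the result must be correct.

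Some questions remain:

- Can Find be made deterministic in polynomial time?
- Can weak equivalence be reached in polynomial time for unambiguous grammars if queries may be given in compressed form? The long sentence in Theorem 7 is highly compressible.
- What is the exact exponent of the query complexity for ambiguity $k$?
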